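\documentclass{article}
\usepackage{amsmath, amssymb, amsthm, times}
\usepackage[margin=1.25in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\CA}{\mathcal{A}}
\newcommand{\CB}{\mathcal{B}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\tp}{\tilde{p}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\Mono}{\texttt{Monotone}}
\newcommand{\Phased}{\texttt{Phased}}

\title{Short Proofs for Repeated Auctions \\ with Strategic Buyers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Amin, Rostamizadeh and Syed showed that a seller can learn the best posted price from a strategic buyer with an unknown value distribution, provided that the buyer discounts the future. Their \Phased\ algorithm has regret $\tilde O(T^\alpha + T_\gamma^{1/\alpha})$, where $T_\gamma$ is the sum of the buyer's discount factors. We give a short proof of this theorem, with a better dependence on the number of prices. By reversing a single decision of the buyer, we show that with high probability she is exactly truthful outside a short, fixed window in each phase. Hoeffding's inequality does the rest. The same reversal proves their fixed-value theorem in a paragraph. We also prove their lower bound by adding two inequalities, which raises its constant from $1/12$ to $1/4$.
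\end{abstract}

\section{Introduction}

A publisher on an ad exchange may sell to the same advertiser thousands of times, often with no competing bidder. The publisher would like to use past sales to choose future prices. The advertiser knows this, and may turn down a good offer today in order to be quoted a better one tomorrow. Amin, Rostamizadeh and Syed \cite{ars13} modeled the situation as a repeated posted-price auction, and showed that what the seller can learn is governed by the buyer's horizon $T_\gamma$.

Their general learning result, which we regard as the main theorem, is the regret bound for the \Phased\ algorithm \cite[Theorem 2]{ars13}. It is accompanied by an upper bound for a buyer with a fixed value and by a lower bound for all algorithms. In this paper we reprove all three, for the same algorithms and the same model of the buyer, and we keep their numbering. The only outside result we use is Hoeffding's inequality.

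The original analysis of \Phased\ asks \emph{how many} lies the buyer tells. It separates lies with a large margin from those with a small one, proves a tail bound on the number of the former by estimating their combined cost, and absorbs the latter into two auxiliary revenue estimates at shifted prices. We ask instead \emph{when} she can lie. If a decision affects no price for many rounds, a lie can pay only when her value is extremely close to the price, and this is unlikely to happen even once. That leaves the last few explore rounds of each phase, and these are too few to matter even if she lies in all of them. Neither the tail bound nor the shifted estimates are needed.

\medskip\noindent
{\bf Summary of results:} Section \ref{sec:model} proves one lemma about reversing a decision. Section \ref{sec:fixed} deduces the $O(T_\gamma\sqrt T)$ bound for fixed values, without determining the form of the buyer's optimal strategy. Section \ref{sec:stochastic} deduces the bound for \Phased, and removes a factor $|\CP|^2$ from two of its terms, where $\CP$ is the set of prices. Section \ref{sec:lower} shows that every algorithm has regret at least $T_\gamma/4$, without a reduction to a single-shot auction. The original proof for \Phased\ tacitly uses continuity of the value distribution at the endpoint $1$. We state this assumption, and Appendix \ref{sec:atom} shows that it cannot simply be dropped.

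\section{Related work}

Kleinberg and Leighton \cite{kl03} studied the regret of posted prices against truthful buyers. For a strategic buyer with a fixed value, Mohri and Mu\~noz Medina \cite{mm14} and Drutsa \cite{drutsa17} improved the rate of \cite{ars13} with new algorithms. Their analyses compare accepting with rejecting in a single round. One-step deviations of this kind are standard in repeated games, and Lemma \ref{lem:flip} is another instance. We hold all later decisions fixed, so that no optimal continuation has to be estimated.

For random values, the method of weighing the total cost of many lies against the future gain reappears in work on contextual auctions \cite{ars14,gjm20}. Mohri and Mu\~noz Medina \cite{mm15} obtain a better rate with another algorithm and another model of behavior, the $\epsilon$-strategic buyer.

The work closest to Section \ref{sec:stochastic} is that of Haghtalab, Lykouris, Nietert and Wei \cite{hlnw22}. Their Proposition 2.1 shows that delaying feedback makes a discounting agent respond approximately myopically, and we borrow this idea. They build the delay into new algorithms, prove these robust to approximate responses, and run several copies when the discount is unknown. This gives better rates, but not a bound for \Phased, which reacts to its last explore round immediately. What we add is that \Phased\ already delays all but a few decisions per phase, and that the delayed decisions are with high probability exactly truthful. We know of no earlier proof of the theorem for \Phased\ besides the original.

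Our lower bound uses the classical argument that a buyer with a high value can imitate one with a low value \cite{myerson81}. The proof in \cite{ars13} applies it to two values inside a single-shot auction, and also uses the buyer's option to stop buying. We keep both ideas. Zuo \cite{zuo26} extends the $\Omega(T_\gamma)$ bound to menus by way of direct mechanisms, and explains it as a trade-off between lost sales to low values and rent paid to high values. Our two inequalities express that trade-off, and we claim only a short derivation of it.

\section{Preliminaries and Model}
\label{sec:model}

We use the model of \cite{ars13}. The seller announces an algorithm $\CA$. In round $t = 1,\ldots,T$ it posts a price $p_t \in \CP \subseteq [0,1]$, based on earlier prices and decisions. The buyer privately draws a value $v_t$, independently of the past, from a distribution $\CD$ on $[0,1]$ known only to her. She then accepts ($a_t = 1$) or rejects ($a_t = 0$). Given discounts $1 \ge \gamma_1 \ge \cdots \ge \gamma_T > 0$, she follows a strategy $\CB^*$ that maximizes her surplus $E[\sum_t \gamma_t a_t(v_t - p_t)]$. Our results hold for every maximizer.\footnote{A randomized strategy may remember its coin tosses. This does not raise the maximum surplus, since fixing the tosses gives a deterministic strategy.} With $F(p) = \Pr_{v\sim\CD}[v \ge p]$ and $p^* = \arg\max_{p\in\CP} pF(p)$, the seller's regret is
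\[
\regret(\CA,\CD,T) = \sum_{t=1}^T \big(p^*F(p^*) - E[a_tp_t]\big).
\]
We write $v$ in place of $\CD$ for the point mass at $v$. The buyer \emph{lies} in round $t$ if $a_t \ne \mathbf{1}\{v_t \ge p_t\}$.

Let $\Gamma_t = \sum_{s=t}^T \gamma_s$, which is $0$ for $t > T$, and let $T_\gamma = \Gamma_1$. In Sections \ref{sec:fixed} and \ref{sec:stochastic} we take $\gamma_t = \gamma^{t-1}$ with $\gamma \in (0,1]$. Then $\Gamma_t \le \gamma_t T_\gamma$, so $\Gamma_{t+1} = \Gamma_t - \gamma_t \le (1 - 1/T_\gamma)\Gamma_t$ for $t \le T$. Iterating,
\begin{equation}\label{eq:tail}
\Gamma_{t+k} \le \gamma_t\, T_\gamma\, e^{-k/T_\gamma} \qquad (k = 0,1,2,\ldots).
\end{equation}

Both upper bounds come from the following lemma. It says that the buyer never pays more for a lie than its effect on later prices could be worth.

\begin{lem}\label{lem:flip}
Let $\CA$ be deterministic, fix a round $t$, and let $\lambda \ge 0$ be a function of $a_1,\ldots,a_{t-1}$. Suppose that for every sequence of decisions, reversing $a_t$ alone changes the prices $p_s$ to prices $p'_s$ with
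\[
\sum_{s>t} \gamma_s |p'_s - p_s| \le \gamma_t \lambda.
\]
Then, with probability one, the buyer lies in round $t$ only if $|v_t - p_t| \le \lambda$.
\end{lem}
\begin{proof}
Let $\CE$ be the event that $\CB^*$ lies in round $t$ and $|v_t - p_t| > \lambda$. The buyer can run $\CB^*$ on her true values against a private copy of $\CA$, see in round $t$ whether $\CE$ occurs, and pass the same decisions to the real seller, except that on $\CE$ she reverses $a_t$. Outside $\CE$ nothing changes. On $\CE$ she gains $\gamma_t|v_t - p_t| > \gamma_t\lambda$ in round $t$ and loses at most $\gamma_t\lambda$ afterwards. Since $\CB^*$ is optimal, $\Pr[\CE] = 0$.
\end{proof}

\section{Fixed Value Setting}
\label{sec:fixed}

Suppose first that $\CP = [0,1]$ and that the buyer has the same value $v \in (0,1]$ in every round.

\begin{quote}
\underline{\Mono\ algorithm \cite{ars13}:} Fix $\beta \in (0,1)$. Start at price $1$, and multiply the price by $\beta$ after each rejection.
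\end{quote}

\begin{thm}\label{thm:fixed}
Let $c = 1 + (1-\beta)T_\gamma$ and $d = \log(c/v)/\log(1/\beta)$. Then
\[
\regret(\Mono, v, T) \le vT\Big(1 - \frac{\beta}{c}\Big) + \frac{v\beta(d+1)}{c}.
\]
\end{thm}
\begin{proof}
Of two decision sequences that differ only in round $t$, the accepting one has later prices at most $p_t$, and the rejecting one has $\beta$ times those prices. So Lemma \ref{lem:flip} applies with $\lambda = (1-\beta)T_\gamma p_t$. Every rejected price therefore satisfies $v \le p_t + \lambda = cp_t$, that is, $p_t \ge v/c = \beta^d$. The $n$th rejected price is $\beta^{n-1}$, so there are at most $d+1$ rejections, and no price falls below $\beta^{d+1} = \beta v/c$. The revenue is thus at least $(T-d-1)\beta v/c$.
\end{proof}

\begin{cor}
If $\beta = \frac{\sqrt T}{1+\sqrt T}$ then $\regret(\Mono, v, T) \le \sqrt T\big(3vT_\gamma + 2v\log(1/v)\big) + v$.
\end{cor}
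\begin{proof}
Here $1 - \beta/c = (1+T_\gamma)/(1+\sqrt T+T_\gamma) \le 2T_\gamma/\sqrt T$. From $\log c \le (1-\beta)T_\gamma$ and $\log(1/\beta) \ge 1-\beta$ we get $d \le T_\gamma + 2\sqrt T\log(1/v)$. Substitute these and $\beta/c \le 1$ into Theorem \ref{thm:fixed}.
\end{proof}

\section{Stochastic Value Setting}
\label{sec:stochastic}

We now turn to the main theorem, in which the values are random and $\CP$ is finite.

\begin{quote}
\underline{\Phased\ algorithm \cite{ars13}:} Fix $\alpha \in (0,1)$. Phase $i = 1,2,\ldots$ lasts $2^i$ rounds. It opens with \emph{explore} rounds, in which each $p \in \CP$ is posted $S_i = \lceil \min(2^i/|\CP|,\, 2^{\alpha i}) \rceil$ times on a fixed schedule. Let $A_{p,i}$ count the acceptances of $p$ in these rounds. The rest of the phase consists of \emph{exploit} rounds, at the price $\tp_i$ that maximizes $pA_{p,i}/S_i$.\footnote{Rounding and ties are left unspecified in \cite{ars13}. We round up, stop exploring if the phase ends, and break ties by a fixed order on $\CP$.}
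\end{quote}

\paragraph{Continuity of the value distribution} We call $F$ \emph{$K$-Lipschitz} if $|F(x) - F(y)| \le K|x-y|$ for all real $x,y$ (see Appendix \ref{sec:atom} for the endpoint $1$). Then $K \ge 1$, and a value falls within $\lambda$ of a given price with probability at most $2K\lambda$.

\begin{thm}\label{thm:phased}
Let $F$ be $K$-Lipschitz and let $\Delta = \min_{p \in \CP\setminus\{p^*\}} \big(p^*F(p^*) - pF(p)\big) > 0$. Then
\[
\regret(\Phased,\CD,T) \le \frac{4|\CP|T^\alpha}{1-2^{-\alpha}}
+ 2\Big(\frac{8\log T}{\Delta^2}\Big)^{1/\alpha}
+ 2\Big(\frac{4T_\gamma\log(KT^3)}{\Delta}\Big)^{1/\alpha} + 4|\CP|.
\]
\end{thm}
\begin{proof}
Put $L = T_\gamma\log(KT^3)$ and $D = \max(8\Delta^{-2}\log T,\ 4L/\Delta)$. Call an explore round \emph{late} if the first exploit round of its phase comes fewer than $L$ rounds after it. Each phase has at most $L$ late rounds.

\emph{Step 1: lies are late.} Reversing the decision in an explore round $t$ that is not late changes no price before round $t+L$. By \eqref{eq:tail}, Lemma \ref{lem:flip} applies with $\lambda = T_\gamma e^{-L/T_\gamma} \le 1/(KT^2)$, so the buyer lies in that round with probability at most $2/T^2$. Hence, with probability at least $1 - 2/T$, all her lies in explore rounds are late. A decision in an exploit round affects no price, so there we may take $\lambda = 0$, and she is almost surely truthful.

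\emph{Step 2: long phases find $p^*$.} Consider a phase that reaches an exploit round and has $S_i \ge D$. Let $N_p$ count its explore rounds with price $p$ and value at least $p$. This count is binomial with parameters $S_i$ and $F(p)$, so Hoeffding's inequality \cite{hoeffding63} gives
\[
\Pr\big[\,|N_p/S_i - F(p)| \ge \Delta/4\,\big] \le 2e^{-2S_i(\Delta/4)^2} \le 2/T.
\]
If all lies are late, then $|A_{p,i} - N_p| \le L \le S_i\Delta/4$. So, except with probability $(2|\CP|+2)/T \le 4|\CP|/T$, every estimate $pA_{p,i}/S_i$ differs from $pF(p)$ by less than $\Delta/2$, and then $\tp_i = p^*$.

\emph{Step 3: adding up.} An exploit round earns $E[\tp_iF(\tp_i)]$, so its regret is at most $\Pr[\tp_i \ne p^*]$. The exploit rounds covered by Step 2 thus contribute at most $4|\CP|$ in total. Every other round contributes at most $1$, and we count them. A phase with an exploit round has $|\CP|S_i < 2^i$, and hence $S_i \ge 2^{\alpha i}$. If also $S_i < D$ then $2^i < D^{1/\alpha}$, and such phases have total length at most $2D^{1/\alpha}$. Finally, only phases with $2^i \le 2T$ ever begin, so the number of explore rounds is at most
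\[
\sum_{i:\,2^i \le 2T} 2|\CP|\,2^{\alpha i} \le \frac{4|\CP|T^\alpha}{1-2^{-\alpha}}. \qedhere
\]
\end{proof}

For comparison, the bound of \cite[Theorem 2]{ars13} is
\[
c_1|\CP|T^\alpha + c_2\frac{|\CP|^2}{\Delta^{2/\alpha}}(\log T)^{1/\alpha}
+ c_3\frac{|\CP|^2}{\Delta^{1/\alpha}}T_\gamma^{1/\alpha}\big(\log T + \log(K/\Delta)\big)^{1/\alpha} + c_4|\CP|,
\]
with constants depending on $\alpha$. Since $\Delta \le 1 \le K$, we have $\log(KT^3) \le 3(\log T + \log(K/\Delta))$. So Theorem \ref{thm:phased} gives this bound with $c_1 = 4/(1-2^{-\alpha})$, $c_2 = 2\cdot 8^{1/\alpha}$, $c_3 = 2\cdot 12^{1/\alpha}$ and $c_4 = 4$, even after both factors $|\CP|^2$ are deleted.

\section{Lower Bound}
\label{sec:lower}

Now let the discounts be any positive nonincreasing sequence in $(0,1]$, and let the seller randomize. As in the lower bound of \cite{ars13}, a fixed value $v$ is measured against the revenue $Tv$; that is, $\CP = [0,1]$.

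Consider a buyer with value $\frac12$. Whenever she rejects, the seller misses a sale worth $\frac12$. Whenever she accepts, a buyer with value $1$ who copies her gains $\frac12$ more than she does. Every round is therefore costly to the seller against one of the two.

\begin{thm}\label{thm:lower}
Every seller algorithm $\CA$ satisfies
\[
\regret(\CA,\tfrac12,T) + \regret(\CA,1,T) \ge \tfrac12 T_\gamma.
\]
In particular, some $\CD$ has $\regret(\CA,\CD,T) \ge \frac14 T_\gamma$, and the worst-case regret is linear if $T_\gamma = \Omega(T)$.
\end{thm}
\begin{proof}
Let $(p_t,a_t)$ be the play of the optimal buyer with value $\frac12$. Put $x_t = E[a_t(\frac12 - p_t)]$ and $U_t = \sum_{s\ge t}\gamma_sx_s$. She could reject everything from round $t$ on, so $U_t \ge 0$. Reading $1/\gamma_0$ as $0$, we get $\sum_t x_t = \sum_t (1/\gamma_t - 1/\gamma_{t-1})U_t \ge 0$. Hence
\[
\regret(\CA,\tfrac12,T) = \sum_t x_t + \tfrac12\sum_t \Pr[a_t = 0] \ge \tfrac12\sum_t\gamma_t\Pr[a_t = 0].
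\]
Against value $1$ the regret is at least the buyer's surplus, because $1 - ap \ge \gamma_t a(1-p)$ for every decision $a$ and price $p$. That surplus is at least what she would get by copying the first buyer, so
\[
\regret(\CA,1,T) \ge U_1 + \tfrac12\sum_t\gamma_t\Pr[a_t = 1] \ge \tfrac12\sum_t\gamma_t\Pr[a_t = 1].
\]
Add the two inequalities.
\end{proof}

\section{Conclusion}

The three theorems of \cite{ars13} require very little knowledge of the buyer's optimal strategy. For the upper bounds it is enough that she cannot gain by correcting one lie. For the lower bound it is enough that she cannot gain by quitting or by copying another buyer. Geometric discounting entered only through the inequality $\Gamma_t \le \gamma_tT_\gamma$, so Theorems \ref{thm:fixed} and \ref{thm:phased} hold for every discount sequence once $T_\gamma$ is replaced by $\max_t \Gamma_t/\gamma_t$.

\appendix
\section{Continuity at the Endpoint}
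\label{sec:atom}

Nothing above depends on this appendix. In \cite{ars13} the Lipschitz condition is written for arguments in $[0,1]$, which allows an atom at $1$. The proof there applies it at a point to the right of $p^*$, which may exceed $1$. We have stated the condition in the form in which it is used.

Some such reading is necessary. Let $\CP = \{\frac12, 1\}$ and let the value always be $1$, so that $F$ is constant on $[0,1]$, $p^* = 1$ and $\Delta = \frac12$. Rejecting the price $1$ costs the buyer nothing. By doing so, and accepting $\frac12$, she obtains the price $\frac12$ in every exploit round. The regret of \Phased\ is then linear in $T$ for every fixed $\gamma$.

An atom at $1$ can be allowed when $p^* < 1$. If $F$ is $K$-Lipschitz only on $[0,1]$, then Theorem \ref{thm:phased} holds with $K$ replaced by $K' = \max(K,\, 2/(1-p^*))$. Indeed, for $0 \le \lambda \le 1/K'$, the interval $[p^*, p^*+\lambda]$ and each interval $[p-\lambda, p)$ with $p \in \CP$ have probability at most $K\lambda$. So Step 1 holds for all lies except rejections of prices other than $p^*$. Such rejections only lower the estimates for those prices, so Step 2 still yields $\tp_i = p^*$. In Step 3, truthfulness at $p^*$ alone bounds the regret of an exploit round by $\Pr[\tp_i \ne p^*]$.

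\end{document}
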